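# Beyond the Goemans–Williamson Ratio on Partly Dense Weighted Instances of MAX-CUT

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study weighted instances of MAX-CUT in which a share β of the total weight is dense, in the sense of the empirical weight distribution, and the rest is arbitrary. For every fixed β > 0 we give a randomized polynomial time algorithm with ratio α + Ω(β^{1.9}), where α = 0.878… is the Goemans–Williamson constant. Assuming the Unique Games Conjecture, we show that for small β a ratio α + O(β^{1+c}) is NP-hard to achieve, with an absolute constant c > 0. Thus any positive amount of density helps, but under the conjecture the advantage is sublinear in that amount.

## 1 Introduction

Dense unweighted instances of MAX-CUT have a polynomial time approximation scheme (PTAS), by Arora, Karger and Karpinski [AKK95] and Fernandez de la Vega [FV96]. Fernandez de la Vega and Karpinski [FK97] extended this to weighted instances through a condition on the distribution function (d.f.) of the weights: essentially all the weight must lie on edges at most boundedly heavier than the mean. On general instances, Goemans and Williamson [GW95] achieve the ratio α = 0.878…, which is optimal under the Unique Games Conjecture (UGC) [Kh02, KKMO07]. A proof of the UGC has recently been announced [OAI26]; we keep it as an explicit hypothesis.

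We ask what happens between these two cases. *If only one percent of the weight satisfies the density condition, can α be beaten, and by how much?* Discarding the remaining weight is useless here. If the dense part and the remainder lie on disjoint vertex sets, we can treat them separately and gain an amount linear in the dense share β. In general they share their vertices, and a good cut for one may be bad for the other.

We prove that α can always be beaten, by Ω(β^{1.9}) (Theorem 1). The same holds if a share β of the weight forms an unknown subgraph with boundedly many eigenvalues above a small absolute constant (Theorem 2). We also prove that, under the UGC, the linear gain of the disjoint case is impossible in general: for small β the gain is O(β^{1+c}) (Theorem 3). The two exponents do not match, and we do not compute c.

The approximation schemes for low threshold rank [BRS11, GS11, AHRS25] impose their hypothesis on the whole graph, and Ghoshal and Louis [GL22] allow a small fraction of outlying vertices. In our setting almost all of the weight is unrestricted. Ratios above α are also known for bounded degree [FKL02, HK23, BGH+26] and for semidefinite solutions of bounded dimension [CGL26]. Some other kinds of structure, such as 3-colourability or a sizeable independent set, give no advantage under the UGC [GHL+26]. We know of no earlier bound, in either direction, on the advantage given by a small dense share.

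Our algorithm uses three known ideas: conditioning in the Lasserre hierarchy [BRS11, RT12], small simultaneous shifts of the rounding thresholds [BGH+26], and the combination of triangle inequalities with high odd powers [HK23, CGL26]. The additional point is that dense edges force their ends to be strongly biased, and that no arrangement of the other edges can cancel the resulting gain. The hardness proof follows the framework of Austrin [Au10] and the minimax view of threshold rounding in [BHPZ23]; see [BHPZ25] for a related study of MAX-BISECTION. Its main ingredient is a stability estimate, with polynomial rate, for hyperplane rounding.

Section 2 defines the dense share. Section 3 gives the algorithm and Section 4 the hardness result. Section 5 lists open problems. The stability estimate is proved in the Appendix.

## 2 Definition of the Dense Share

An instance assigns weights $w_{ij}\ge0$, not all zero, to the pairs of $n$ vertices. Let $\bar w$ be their mean, let $F$ be the empirical d.f. of the numbers $w_{ij}/\bar w$, and let Opt be the value of a maximum cut.

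**Definition 1** *Let $0<\beta\le1\le C$. An instance is $(\beta,C)$-dense if $\int\min(x,C)\,dF(x)\ge\beta$, that is, if truncating all weights at $C\bar w$ retains at least a share $\beta$ of the total. The dense share of a family $\mathcal F$ of d.f.'s with mean 1 is*

$$\beta(\mathcal F)=\lim_{C\to\infty}\ \inf_{F\in\mathcal F}\int\min(x,C)\,dF(x).$$

We have $\beta(\mathcal F)=1$ exactly when $\mathcal F$ is uniformly integrable. This is condition (ii) of [FK97, Theorem 1], on which their PTAS rests. Families of share 0 can contain the general problem, as one sees by adding isolated vertices. If $0<\beta<\beta(\mathcal F)$, then all instances of $\mathcal F$ are $(\beta,C)$-dense for a single $C$.

For example, take a graph of edge density $d$, scale it to total weight $\beta$, and superimpose any instance of total weight $1-\beta$. The result is $(\beta,1/d)$-dense.

Throughout, $\varphi$ and $\Phi$ are the standard normal density and d.f. Hyperplane rounding separates unit vectors of inner product $-\rho$ with probability $\arccos(-\rho)/\pi$. The ratio of this probability to $(1+\rho)/2$ has its unique minimum $\alpha$ at $\rho=\kappa=0.68915\ldots$ Consequently the line

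$$L(\rho)=\alpha(1+\rho)-1$$

is tangent to $\frac2\pi\arcsin\rho$ at $\kappa$, and $\alpha=2/(\pi\sqrt{1-\kappa^2})$. The symbols $\gtrsim$, $\lesssim$ and $O(\cdot)$ hide absolute constants.

## 3 An Algorithm for Partly Dense Instances

**Theorem 1** *There is an absolute constant $c_1>0$ and a randomized algorithm which, on any $(\beta,C)$-dense instance, finds in time $n^{O(C/\beta)}$ a cut of expected value at least $(\alpha+c_1\beta^{1.9})\,\mathrm{Opt}$. In particular, $\alpha$ can be beaten on every family of positive dense share.*

**Theorem 2** *There is an absolute constant $\tau>0$ with the following property. Suppose that some weights $0\le w'\le w$ carry a share $\beta$ of the total, and that the random walk defined by $w'$ on its non-isolated vertices has at most $h$ eigenvalues above $\tau$. Then the ratio of Theorem 1 can be achieved in time $n^{O(h)}$, without knowledge of $w'$.*

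As is customary, we suppress polynomial factors in the bit length and the exponentially small errors of semidefinite programming.

Normalize the total weight to 1. Let $d_i$ be the weighted degree of $i$; vertices of degree 0 are omitted from sums. A *solution* is a system of unit vectors $v_0,v_1,\dots,v_n$ for which $b_i=\langle v_0,v_i\rangle$ and $\rho_{ij}=-\langle v_i,v_j\rangle$ satisfy

$$|b_i+b_j|\le1-\rho_{ij},\qquad |b_i-b_j|\le1+\rho_{ij}.\tag{1}$$

Put $\mathrm{Cov}_{ij}=\langle v_i,v_j\rangle-b_ib_j$. The *surplus* of a rounding on the edge $ij$ is the probability of cutting it minus $\alpha(1+\rho_{ij})/2$. The surplus of the rounding is the weighted sum over all edges.

Let $\delta>0$ be an absolute constant, small enough for Lemmas 3 and 4. An edge is *critical* if $|\rho_{ij}-\kappa|\le\delta$. We write $\eta$ for a constant that is sufficiently small in terms of $\delta$.

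### 3.1 Two Perturbations of Hyperplane Rounding

Let $g$ be a standard Gaussian vector, let $G_i=\langle g,v_i\rangle$, and let $\zeta_i$ be further independent standard normals. Let $z_i$ be the weight of the non-critical edges at $i$.

**Lemma 1** *With $\epsilon_i=\eta z_i/d_i$, the rounding $\operatorname{sgn}(G_i+\epsilon_i\zeta_i)$ has surplus $\gtrsim\sum_i z_i^2/d_i$.*

PROOF This is hyperplane rounding with the angle $\theta$ of the edge $ij$ replaced by $\theta'$, where $\cos\theta'=\cos\theta/\sqrt{(1+\epsilon_i^2)(1+\epsilon_j^2)}$. There are three cases.

- On a critical edge, $\theta'\ge\theta-O(\epsilon_i^2+\epsilon_j^2)$.
- On a non-critical edge with $\theta>\pi/2$, the unperturbed surplus is at least a positive constant, and $|\theta'-\theta|\le2\eta$.
- If $\theta\le\pi/2$, then $(1-\cos\theta)/2\le\theta/\pi$ and $\theta'\ge\max(\theta,\arctan\epsilon_i,\arctan\epsilon_j)$. The surplus is at least $(1-\alpha)\theta'/\pi$.

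So each non-critical edge has surplus at least $c'(\epsilon_i+\epsilon_j)$, with $c'>0$ independent of $\eta$. The total is at least $\sum_i(c'\epsilon_iz_i-O(\epsilon_i^2d_i))$, which proves the lemma. □

For a critical edge $ij$, seen from $i$, write $\rho=\rho_{ij}$, $a=|b_i|$ and $b=-\operatorname{sgn}(b_i)\,b_j$, with $\operatorname{sgn}0=1$. Define

$$r_{ij}=\frac{b-\rho a}{\sqrt{(1-\rho^2)(1-a^2)}},\qquad s_i=\sqrt{\frac{(1-\kappa+\delta)(1-a)}{(1+\kappa-\delta)(1+a)}},$$

with $r_{ij}=0$ if $a=1$. By (1), $b-\rho a\ge-(1-\rho)(1-a)$. Hence

$$r_{ij}\ge-s_i.\tag{2}$$

Let $H_k$ be the orthonormal Hermite polynomials and let $\gamma_k=\mathbb E[H_k(\zeta)\operatorname{sgn}\zeta]$ for a standard normal $\zeta$. Since $\sum_k\gamma_k^2r^k=\frac2\pi\arcsin r$, we have $\gamma_k^2\gtrsim k^{-3/2}$ for odd $k$.

**Lemma 2** *Choose an odd integer $k_i$ for each vertex and put*

$$\ell_i=\frac{\gamma_{k_i}}{d_i}\sum_{j:\ ij\ \mathrm{critical}}w_{ij}\big((1-\delta)r_{ij}\big)^{k_i}.$$

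*There is a rounding with surplus $\gtrsim\sum_i d_i\ell_i^2$.*

PROOF For $|b_i|<1$, let $u_i$ be the unit vector in the direction $\operatorname{sgn}(b_i)(v_0-b_iv_i)$, and set

$$\xi_i=(1-\delta)\langle g,u_i\rangle+\sqrt{2\delta-\delta^2}\,\zeta_i,\qquad\psi_i=\eta\,\ell_iH_{k_i}(\xi_i).$$

For $|b_i|=1$ set $\psi_i=0$. Let $x_i=\operatorname{sgn}G_i$ and $x_i+\Delta_i=\operatorname{sgn}(G_i+\psi_i)$.

On a critical edge write $-G_j=\rho G_i+\sqrt{1-\rho^2}\,U$. The standard normals $U$ and $\xi_i$ have correlation $(1-\delta)r_{ij}$ and are jointly independent of $G_i$. Given $\xi_i$, the variance of $U$ is at least $\delta$. Therefore the integrand below is Lipschitz in $y$, and

$$\mathbb E[-\Delta_ix_j\mid\xi_i]=2\int_{-\psi_i}^0\varphi(y)\,\mathbb E\big[\operatorname{sgn}(\rho y+\sqrt{1-\rho^2}\,U)\mid\xi_i\big]dy=2\varphi(0)\psi_i\,\mathbb E[\operatorname{sgn}U\mid\xi_i]+O(\psi_i^2).$$

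Its expectation is $2\varphi(0)\eta\ell_i\gamma_{k_i}((1-\delta)r_{ij})^{k_i}+O(\eta^2\ell_i^2)$.

If $\Delta_i\Delta_j\ne0$, then $|G_i|$ and $|G_j|$ are both at most $|\psi_i|$, or both at most $|\psi_j|$. The pair $(G_i,G_j)$ has bounded density given $\xi_i$, and also given $\xi_j$. So $\mathbb E|\Delta_i\Delta_j|=O(\eta^2\ell_i^2+\eta^2\ell_j^2)$. Summing, the perturbation raises the expected cut weight of the critical edges by at least

$$\big(\varphi(0)\eta-O(\eta^2)\big)\sum_id_i\ell_i^2.$$

Output the perturbed cut with probability $\eta$, and $x$ otherwise. On a non-critical edge the ratio of $x$ exceeds $\alpha$ by a constant, so the surplus there remains non-negative. □

Consider the two triples

$$(R_1,K_1,p_1)=(0.63,\ 4.8,\ 2.6),\qquad(R_2,K_2,p_2)=(0.405,\ 2.2,\ 4.3).$$

For $q\in\{1,2\}$, call an edge $ij$ *$q$-useful at $i$* if it is non-critical, or if it is critical and $r_{ij}\ge\max(R_q,K_qs_i)$. Let $d_if_{i,q}$ be the weight of these edges.

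**Lemma 3** *For each $q$ there is a polynomial time rounding with surplus $\gtrsim\sum_id_if_{i,q}^{\,p_q}$.*

PROOF Drop the index $q$. Let $d_if$ be the weight of the critical useful edges at $i$. If $f=0$, take $k_i=1$. Otherwise let $k=k_i$ be the least odd integer with $K^k\ge2/f$. With $R'=\max(R,Ks_i)$, inequality (2) gives

$$\sum_{j:\ ij\ \mathrm{critical}}w_{ij}r_{ij}^k\ge d_iR'^k(f-K^{-k})\ge d_iR^kf/2.$$

Thus $\ell_i^2\gtrsim k^{-3/2}((1-\delta)R)^{2k}f^2$. The number $2+2\ln(1/R)/\ln K$ equals $2.589\ldots$ or $4.292\ldots$, and in each case is less than $p$. Hence $\ell_i^2\gtrsim f^p$ if $\delta$ is small. Now use the roundings of Lemmas 1 and 2 with probability 1/2 each, and note that $(z_i/d_i+f)^p\lesssim(z_i/d_i)^2+f^p$. □

### 3.2 The Gain from Uncorrelated Edges

Let $A=\{i:|b_i|\ge\kappa-2\delta\}$.

**Lemma 4** *Let $ij$ be a critical edge with $|b_i|\le|b_j|$.*

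*(i) If $|\mathrm{Cov}_{ij}|\le\delta$, then $i\in A$ and the edge is 1-useful at $i$.*

*(ii) If $j\in A$, then the edge is 2-useful at $i$.*

PROOF In case (i) we have $|ab-\rho|\le\delta$, so both ends lie in $A$. In both cases $|b|\ge\kappa-2\delta$, and (1) forces $b>0$ and $a\le(1+\rho)/2<0.85$. By compactness it suffices to prove strict inequalities when $\delta=0$. Then

$$\frac{r_{ij}}{s_i}=\frac{b-\kappa a}{(1-\kappa)(1-a)}.$$

In case (i), $b=\kappa/a$ and $a\le\sqrt\kappa$. Therefore

$$r_{ij}=\frac{\kappa\sqrt{1-a^2}}{a\sqrt{1-\kappa^2}}\ge\sqrt{\frac\kappa{1+\kappa}}>0.638,\qquad\frac{r_{ij}}{s_i}=\frac{\kappa(1+a)}{(1-\kappa)a}\ge\frac{\sqrt\kappa}{1-\sqrt\kappa}>4.88.$$

In case (ii), $b\ge\max(a,\kappa)$, so $r_{ij}/s_i\ge\kappa/(1-\kappa)>2.21$. The function $(\max(a,\kappa)-\kappa a)/\sqrt{1-a^2}$ decreases up to $a=\kappa$ and increases afterwards. So $r_{ij}\ge\kappa/(1+\kappa)>0.407$. □

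**Lemma 5** *If the edges with $|\mathrm{Cov}_{ij}|\le\delta$ have weight at least $\beta/2$, then hyperplane rounding or one of the two roundings of Lemma 3 has surplus $\gtrsim\beta^{1.9}$.*

PROOF Let $\Gamma$ be the largest of the three surpluses. Hyperplane rounding has surplus $\gtrsim1$ on each non-critical edge with $\rho_{ij}>-0.8$. If such edges have weight at least $\beta/4$, we are done.

Otherwise, edges of total weight at least $\beta/4$ have $|\mathrm{Cov}_{ij}|\le\delta$ and either are critical or have $\rho_{ij}\le-0.8$. Each of them is 1-useful at an end lying in $A$. For the critical ones this is Lemma 4(i), and for the others it follows from $b_ib_j\ge0.8-\delta$. With $W=\sum_{i\in A}d_i$, Lemma 3 and Hölder's inequality give

$$\Gamma\gtrsim\beta^{2.6}\,W^{-1.6}.$$

By Lemma 4(ii), every edge meeting $A$ is 2-useful at one of its ends. These edges have weight at least $W/2$, and $\sum_id_i=2$. The same argument therefore gives $\Gamma\gtrsim W^{4.3}$. Eliminating $W$, we obtain $\Gamma\gtrsim\beta^{2.6\cdot4.3/5.9}\ge\beta^{1.9}$. □

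### 3.3 Proofs of Theorems 1 and 2

We recall the conditioning argument of [BRS11, RT12]. Solve the Lasserre relaxation of degree $2T+4$. Choose a number uniformly from $\{0,\dots,T-1\}$, draw that many vertices independently from a distribution $p$, and successively sample and condition on their values. This gives a random solution satisfying (1), in which $\sum w_{ij}(1+\rho_{ij})/2$ has expectation at least Opt.

Conditioning on vertex $j$ lowers the expected variance of vertex $i$ by at least $\mathrm{Cov}_{ij}^2$. Variances lie in $[0,1]$, so

$$\mathbb E\sum_{i,j}p_ip_j\,\mathrm{Cov}_{ij}^2\le1/T.\tag{3}$$

Suppose that some $w'\le w$ has total at least $\beta$, and that the $w'$-average of $\mathrm{Cov}_{ij}^2$ has expectation at most $\delta^2/4$. By Markov's inequality, used twice, Lemma 5 applies with probability at least 1/2. Hyperplane rounding always has non-negative surplus. So the best of the three rounded cuts has expected value at least $\alpha\,\mathrm{Opt}+c_1\beta^{1.9}$, which suffices because $\mathrm{Opt}\le1$.

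For Theorem 1, take $w'=\min(w,C\bar w)$ and $p$ uniform. By (3), the expected $w'$-average is at most $2C/(\beta T)$. We take $T=\lceil8C/(\beta\delta^2)\rceil$.

For Theorem 2, let $p$ be proportional to the $w'$-degrees. The matrix $B=(\sqrt{p_ip_j}\,\mathrm{Cov}_{ij}^2)$ is positive semidefinite with trace at most 1, and $\mathbb E\|B\|_F^2\le1/T$ by (3). The $w'$-average of $\mathrm{Cov}_{ij}^2$ is the inner product of $B$ with the normalized adjacency matrix of $w'$. It is therefore at most $\tau+\sqrt h\,\|B\|_F$. Take $\tau=\delta^2/8$ and $T=\lceil64h/\delta^4\rceil$. Since $p$ is unknown, the algorithm tries every conditioning on fewer than $T$ vertices and keeps the best cut. □

## 4 Hardness of a Linear Gain

**Theorem 3** *Assume the UGC. There are absolute constants $c,c_2>0$ such that, for every sufficiently small rational $\beta>0$, it is NP-hard to approximate MAX-CUT within $\alpha+c_2\beta^{1+c}$ on $(\beta,1)$-dense instances, and hence on $(\beta,C)$-dense instances for every $C\ge1$.*

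### 4.1 Threshold Functions

Let $(U,V)$ be standard normals with correlation $r$ and joint density $\varphi_r$. For $s,s'\in[-\infty,\infty]$ put

$$m(s)=2\Phi(s)-1,\qquad J_r(s,s')=\mathbb E[\operatorname{sgn}(s-U)\operatorname{sgn}(s'-V)].$$

We use the standard identities

$$\partial_sJ_r=2\varphi(s)\,m\Big(\frac{s'-rs}{\sqrt{1-r^2}}\Big),\qquad\partial_rJ_r=4\varphi_r(s,s').\tag{4}$$

They show that $J_r$ is 1-Lipschitz in each of $m(s)$ and $m(s')$. They also show that its first two $r$-derivatives are uniformly bounded for $|r|\le0.9$.

A *configuration* $(a,b,\rho)$ describes two random signs with means $a,b$ and expected product $\rho$. Their correlation coefficient is $r=(\rho-ab)/\sqrt{(1-a^2)(1-b^2)}$. We use the set

$$\mathcal K=\{(a,b,\rho):|a|,|b|\le0.1,\ |\rho-\kappa|\le0.01\}\ \cup\ \{(a,\kappa a,\kappa):|a|\le0.85\}.$$

On $\mathcal K$, all four sign patterns have probability above 0.01, and $0.4<r<0.8$.

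A *threshold function* is a map $t:[-0.9,0.9]\to[-\infty,\infty]$. Put $t^*(b)=-t(-b)$ and

$$\mathrm{ex}_t(a,b,\rho)=J_r(t(a),t^*(b))-L(\rho),\qquad\mathrm{ex}'_t(a)=\Big(\frac{m(t(a))+m(t^*(a))}2\Big)^2-L(a^2).$$

The first quantity is twice the surplus of threshold rounding on an edge whose ends have biases $a$ and $-b$. The second will play the same role for dense edges.

**Lemma 6 (Stability Lemma)** *There is an absolute constant $c\in(0,1)$ with the following property. Let $t$ be drawn at random from a finite set of step functions, and suppose that $\mathbb E\,\mathrm{ex}_t\ge-\epsilon$ everywhere on $\mathcal K$, where $\epsilon>0$. Then $\mathbb E\,\mathrm{ex}'_t(a)\le O(\epsilon^c)$ for some $a\in[0.8,0.85]$.*

The proof is in the Appendix.

Let $[\cdot]$ denote rounding to the nearest multiple of $1/\lceil1/\beta\rceil$, with ties broken towards 0. Let $\mathcal A$, $\mathcal D$ and $[\mathcal K]$ be the images of $[-0.9,0.9]$, $[0.8,0.85]$ and $\mathcal K$.

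**Lemma 7** *For small $\beta$ there are rational distributions $\nu$ on $[\mathcal K]$ and $\nu'$ on $\mathcal D$ such that every $t:\mathcal A\to[-\infty,\infty]$ satisfies*

$$(1-\beta)\,\mathbb E_\nu\,\mathrm{ex}_t+\beta\,\mathbb E_{\nu'}\,\mathrm{ex}'_t\le O(\beta^{1+c}).$$

PROOF Consider the game in which the maximizer picks $t$, the minimizer picks $(\omega,a)\in[\mathcal K]\times\mathcal D$, and the payoff is $(1-\beta)\mathrm{ex}_t(\omega)+\beta\,\mathrm{ex}'_t(a)$. Passing to rational strategies costs arbitrarily little, so it suffices to bound the value $v$. We may assume $v>0$.

The payoff vectors form a compact set in finite dimension. By the minimax theorem and Carathéodory's theorem, some finitely supported random $t$ has expected payoff at least $v$ against every $(\omega,a)$. Since $\mathrm{ex}'_t\le1$, it satisfies $\mathbb E\,\mathrm{ex}_t\ge-2\beta$ on $[\mathcal K]$.

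Extend $t$ by $t(a)=t([a])$. Rounding a configuration changes $r$ and $L$ by $O(\beta)$, so Lemma 6 applies with $\epsilon=O(\beta)$. It yields $a\in\mathcal D$ with $\mathbb E\,\mathrm{ex}'_t(a)\le O(\beta^c)$.

By (4), $J_r(s,-s)\le J_r(0,0)=\frac2\pi\arcsin r$. Tangency then gives $\mathrm{ex}_t(0,0,[\kappa])\le O(\beta^2)$. Playing this configuration together with $a$ shows that $v\le O(\beta^{1+c})$. □

### 4.2 Proof of Theorem 3

We use the UGC in its standard biregular form. For every $\eta>0$ there is a $\Lambda$, which may be taken large, for which the following problem is NP-hard. The input is a biregular bipartite graph on $(\mathcal U,\mathcal V)$ with a permutation $\pi_{uw}$ of $\{1,\dots,\Lambda\}$ on each edge. One must distinguish whether some labelling $l$ satisfies $\pi_{uw}(l(w))=l(u)$ on a fraction $1-\eta$ of the edges, or no labelling does so on more than a fraction $\eta$.

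We also use a theorem of Mossel [Mo10, Theorem 1.14 and Proposition 1.15]. *Fix a configuration with full support and $r\ge0$, and fix $\gamma>0$. There are $d$ and $\tau'>0$, independent of $\Lambda$, with the following property. Let the coordinate pairs of $x,y\in\{\pm1\}^\Lambda$ be independent samples of the configuration. Let $f,f'$ take values in $[-1,1]$ and have all degree-$d$ influences at most $\tau'$. If $\mathbb Ef(x)=m(s)$ and $\mathbb Ef'(y)=m(s')$, then $\mathbb Ef(x)f'(y)\le J_r(s,s')+\gamma$.*

Take $\gamma=\beta^2$ and fix $d,\tau'$ that work for all of $[\mathcal K]$.

**The reduction.** The vertices are the triples $(w,a,x)\in\mathcal V\times\mathcal A\times\{\pm1\}^\Lambda$. Let $P_a$ be the product measure with coordinate means $a$. The weight of an edge is its probability in the following experiment.

- With probability $1-\beta$, choose $u\in\mathcal U$, two independent neighbours $w,w'$ of $u$, and $(a,b,\rho)\sim\nu$. Draw $x,y$ from this configuration. Join $(w,a,x\circ\pi_{uw})$ to $(w',-b,-y\circ\pi_{uw'})$.
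- With probability $\beta$, choose independent uniform $w,w'\in\mathcal V$, then $a\sim\nu'$, then independent $x,y\sim P_a$. Join $(w,a,x)$ to $(w',-a,-y)$.

Put $\chi=(1-\beta)\,\mathbb E_\nu\frac{1+\rho}2+\beta\,\mathbb E_{\nu'}\frac{1+a^2}2\ge\frac12$.

**Completeness.** If $l$ satisfies a fraction $1-\eta$ of the constraints, the cut $(w,a,x)\mapsto x_{l(w)}$ has value at least $\chi-2\eta$.

**Soundness.** Suppose that no labelling satisfies more than a fraction $\eta$. For a cut $f$ with values $\pm1$, put $f_{u,a}(x)=\mathbb E_{w\sim u}f(w,a,x\circ\pi_{uw})$. Define $t_u$ by $m(t_u(a))=\mathbb E_{P_a}f_{u,a}$.

Call $u$ *influential* if some $f_{u,a}$ has a coordinate of degree-$d$ influence above $\tau'$ under $P_a$, and label $u$ by that coordinate. By convexity, a fraction $\tau'/2$ of its neighbours $w$ have influence at least $\tau'/2$ at the matching coordinate. Each $w$ has at most $2d|\mathcal A|/\tau'$ coordinates of such influence; label it by a random one. This labelling shows that the fraction of influential $u$ is at most $4d|\mathcal A|\eta/\tau'^2$. Choose $\eta\le\beta^2$ so that this is at most $\beta^2$.

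For any other $u$, apply Mossel's theorem to $f_{u,a}(x)$ and $-f_{u,-b}(-y)$. An edge of the first kind is then cut with probability at most

$$\tfrac12\big(1+J_r(t_u(a),t_u^*(b))+\beta^2\big).$$

Given $a$, an edge of the second kind is cut with probability

$$\frac12\Big(1+\mathbb E_um(t_u(a))\cdot\mathbb E_um(t_u^*(a))\Big)\le\frac12+\frac12\,\mathbb E_u\Big(\frac{m(t_u(a))+m(t_u^*(a))}2\Big)^2.$$

Applying Lemma 7 to each $t_u$, we find that the cut has value at most $\alpha\chi+O(\beta^{1+c})$.

**Density.** Delete the loops. A loop requires $y$ to take one prescribed value given $x$, so for large $\Lambda$ the remaining weight lies in $[\frac12,1]$.

Let $K=|\mathcal A|2^\Lambda$. For $a\in\mathcal D$, replace each vertex $(w,\pm a,x)$ by $1+\lfloor K\sqrt{\nu'(a)}\,P_{\pm a}(x)\rfloor$ copies. Divide the weight of each edge equally among the pairs of copies of its ends. The value of a cut is multilinear in the fractions of copies on each side, so Opt does not change.

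The new graph has $n\le3K|\mathcal V|\sqrt{|\mathcal D|}$ vertices. The edges of the second kind contribute at most $\beta/(K|\mathcal V|)^2$ to any pair. For small $\beta$ we have $9\beta|\mathcal D|\le1$, so this contribution is at most $1/n^2\le\bar w$. These edges have total weight $\beta$. Hence the instance is $(\beta,1)$-dense. □

## 5 Summary and Conclusions

The weight distribution of an instance gives information on its approximability well outside the range where it guarantees a PTAS. Every positive dense share $\beta$ allows a ratio above $\alpha$. Assuming the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the best advantage on $(\beta,C)$-dense instances lies between $\Omega(\beta^{1.9})$ and $O(\beta^{1+c})$ as $\beta\to0$, for every fixed $C\ge1$.

Two questions remain. First, is the advantage $\beta^{p+o(1)}$ for some $p$, and what is $p$? By our bounds it cannot be an integer. Second, for which other constraint satisfaction problems does every positive dense share improve on the worst-case ratio?

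## Appendix

**Proof of the Stability Lemma (Lemma 6).** We may assume that $\epsilon$ is small. Call a quantity *negligible* if it is $O(\epsilon^{c'})$ for some absolute $c'>0$. For $\lambda\in[-\infty,\infty]$ let

$$t_\lambda(a)=\lambda a/\sqrt{1-a^2},\qquad t_\lambda(0)=0.$$

Hyperplane rounding corresponds to $t_\lambda$ with $\lambda$ standard normal. We show that $t$ is close to some $t_\lambda$ near 0, that $\lambda$ behaves like a normal variable, and that the closeness spreads to large biases.

### Step 1. Small biases

We find an absolute constant $a_0\in(0,1/30]$ and a choice $\lambda=\lambda(t)$ such that

$$D(a)=\mathbb E\,|m(t(a))-m(t_\lambda(a))|$$

has negligible integral over $[-a_0,a_0]$.

*A kernel.* Let $N=\ln(1/\epsilon)$ and $Q(a,b)=(a^2+b^2-2\kappa ab)/(1-\kappa^2)$. Then $\max(a^2,b^2)\le Q\le7\max(a^2,b^2)$. For $z=(a,u)$ and $z'=(b,v)$ define

$$k(z,z')=e^{-NQ(a,b)}\,\mathbf 1[Q(a,b)\le0.01]\ \varphi_r(u,v),$$

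where $r$ is the correlation coefficient of $(a,b,\kappa)$. This kernel is symmetric. It is unchanged when $a,b$ are both negated, and also when $u,v$ are both negated.

Write $\langle X,Y\rangle=\iint k(z,z')X(z)Y(z')$ and $X_t(a,u)=\operatorname{sgn}(t(a)-u)$. Put $V_0=L(\kappa)\iint k$. The hypothesis gives

$$\mathbb E\langle X_t,X_{t^*}\rangle\ge V_0-\epsilon.\tag{5}$$

Fix unit vectors $e_1,e_2\in\mathbb R^2$ with inner product $\kappa$. Put $y=u\sqrt{1-a^2}$ and $y'=v\sqrt{1-b^2}$, and define $p,q\in\mathbb R^2$ by

$$(a,b)=(p\cdot e_1,\ p\cdot e_2),\qquad(y,y')=(q\cdot e_1,\ q\cdot e_2).$$

Then $Q=|p|^2$, and given $p$ the vector $q$ has law $\mathcal N(0,I-pp^{\mathsf T})$. So the measure $k$ is invariant under orthogonal maps applied simultaneously to $p$ and $q$. This has two consequences.

First, $\lambda p-q$ is rotation invariant given $|p|$. Hence for every $\lambda$ and $0<R\le0.1$,

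$$\text{the mean of }J_r(t_\lambda(a),t_\lambda(b))\text{ over }|p|=R\text{ equals }L(\kappa).\tag{6}$$

Second, the reflection fixing $e_1$ preserves $z$ and negates $by-ay'$. Let $\sigma(z)=y/a$. Then for almost every $z$ with $a>0$,

$$\int k(z,z')\,X_{t_{\sigma(z)}}(z')\,dz'=0.\tag{7}$$

*A comparison kernel.* On the box $B=\{|a|\le1/30,\ u^2\le\gamma N\}$ define

$$k_0(z,z')=e^{-N(a^2+b^2)/(1-\kappa^2)}\varphi_{r_0}(u,v),\qquad r_0=\frac\kappa{\sqrt{(1-a^2)(1-b^2)}}.$$

By Mehler's expansion $\varphi_r(u,v)=\varphi(u)\varphi(v)\sum_jr^jH_j(u)H_j(v)$, the kernel $k_0$ is positive semidefinite. It is also even in $b$. On $B^2$,

$$\ln(k/k_0)=\frac{2\kappa N}{1-\kappa^2}\,ab+O\big(|ab|(1+u^2+v^2)\big).$$

Fix a small absolute constant $\gamma>0$. Then for large $N$, on $B^2$,

$$k-k_0\text{ has the sign of }ab,\qquad|k-k_0|\ge k_0|ab|/2.\tag{8}$$

The mass of $k$ outside $B^2$ is $O(\epsilon^{c_0})$ for an absolute $c_0>0$. For a set $\Omega$ of pairs $(z,z')$, write $\|\Omega\|=\iint_{\Omega\cap B^2}|k-k_0|$.

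*Reduction to odd functions.* Split $X_t=X^o+X^e$ into its odd and even parts under $z\mapsto-z$. Then $X_{t^*}=X^o-X^e$. Let $t^{(1)}$ and $t^{(2)}$ be the odd functions equal to $\max(t,t^*)$ and $\min(t,t^*)$ on $a>0$. They correspond to $X^o\pm\operatorname{sgn}(a)|X^e|$. With $Z=X_t-X_{t^{(2)}}=X^e+\operatorname{sgn}(a)|X^e|$, orthogonality of odd and even functions gives

$$\langle X_t,X_{t^*}\rangle=\tfrac12\sum_{i=1,2}\langle X_{t^{(i)}},X_{t^{(i)}}\rangle-\langle Z,Z\rangle.\tag{9}$$

Almost everywhere, $Z$ is 0 or $2\operatorname{sgn}a$. By (8) and the semidefiniteness of $k_0$,

$$\langle Z,Z\rangle\ge\|\{Z\ne0\}^2\|-O(\epsilon^{c_0}).\tag{10}$$

*Reduction to one sign.* Let $\theta$ be an odd threshold function, and let $\theta^+$ be the odd function equal to $|\theta|$ on $a>0$. In the quadrant $P=\{a>0,\ u>0\}$ define $S_\pm=\{u<\pm\theta(a)\}$ and $S=S_+\cup S_-$. Put $X_0=-\operatorname{sgn}u$, $Y_\pm=2(\mathbf 1_{S_\pm}-\mathbf 1_{-S_\pm})$ and $\hat z=(-a,u)$. Then

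$$X_{\theta^+}=X_0+Y_++Y_-,\qquad X_\theta(z)=X_0(z)+Y_+(z)+Y_-(\hat z).$$

By the symmetries of $k$,

$$\langle X_{\theta^+},X_{\theta^+}\rangle-\langle X_\theta,X_\theta\rangle=16\iint_{S_+\times S_-}\Big(\big[k(z,z')-k(z,\hat z')\big]+\big[k(z,-\hat z')-k(z,-z')\big]\Big).$$

On $B^2$, (8) shows that the first bracket is at least $|k-k_0|(z,z')$ and that the second is non-negative.

*Comparison with the functions $t_\lambda$.* This step is a calibration by a foliation of critical sets, as used for nonlocal perimeters in [Ca20]. On $P^2$ put $\tilde k(z,z')=k(z,z')-k(z,-z')$. By (6), $\langle X_0,X_0\rangle=V_0$. Therefore

$$\langle X_{\theta^+},X_{\theta^+}\rangle=V_0+8\int_S\int k(z,z')X_0(z')\,dz'dz+8\iint_{S^2}\tilde k.$$

By (7), the inner integral equals $-2\int\tilde k(z,z')\,dz'$, taken over the $z'\in P$ with $\sigma(z')<\sigma(z)$. Since $\tilde k$ is symmetric, we obtain

$$\langle X_{\theta^+},X_{\theta^+}\rangle=V_0-16\iint_I\tilde k,\qquad I=\{(z,z')\in S\times(P\setminus S):\sigma(z')<\sigma(z)\}.$$

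On $(P\cap B)^2$ we have $k(z,-z')\le k_0(z,-z')\le k_0(z,z')$, so $\tilde k\ge|k-k_0|$ there. Combining the last two reductions,

$$\langle X_\theta,X_\theta\rangle\le V_0-\|S_+\times S_-\|-\|I\|+O(\epsilon^{c_0}).\tag{11}$$

*Conclusion of Step 1.* Apply (11) to both $t^{(1)}$ and $t^{(2)}$. From now on $S_\pm$, $S$ and $I$ refer to $t^{(2)}$. By (5), (9) and (10), the set $\Omega=\{Z\ne0\}^2\cup(S_+\times S_-)\cup I$ satisfies $\mathbb E\|\Omega\|=O(\epsilon^{c_0})$.

Let $\mu$ be the measure $\varphi(u)\,da\,du$ on $|a|\le a_0$, where $a_0\le\min(1/30,\sqrt\gamma)$. Consider the region where $\epsilon^{a_0^2}\le|a|,|b|\le a_0$ and $u^2,v^2\le a_0^2N$. There (8) gives $|k-k_0|\gtrsim\epsilon^{C_0a_0^2}$, with $C_0$ independent of $a_0$. Fix $a_0$ so that $C_0a_0^2\le c_0/2$. The complement of the region has negligible $\mu\otimes\mu$-measure. Hence $\mathbb E(\mu\otimes\mu)(\Omega)$ is negligible.

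Choose $\lambda_0\in[0,\infty]$ so that $S'=\{z\in P:\sigma(z)<\lambda_0\}$ has $\mu(S')=\mu(S)$. Then $\mu(S\setminus S')=\mu(S'\setminus S)$, and $(S\setminus S')\times(S'\setminus S)\subseteq I$. So each of

$$\mu\{Z\ne0\},\qquad\min(\mu(S_+),\mu(S_-)),\qquad\mu(S\triangle S')$$

is at most $2\sqrt{(\mu\otimes\mu)(\Omega)}$. Put $\lambda=\lambda_0$ if $\mu(S_+)\ge\mu(S_-)$, and $\lambda=-\lambda_0$ otherwise. Then $\int|X_t-X_{t_\lambda}|\,d\mu$ is at most a constant times the sum of these three quantities. Its expectation is $\int_{-a_0}^{a_0}D(a)\,da$, which is therefore negligible.

### Step 2. The law of λ

For $R\in[a_0/2,a_0]$ and $|\rho-\kappa|\le0.01$, let $G(R,\rho)$ be the mean of $\mathbb E\,\mathrm{ex}_{t_\lambda}(a,b,\rho)$ over $|p|=R$. Let $\bar D(R)$ be the mean of $D(a)+D(-b)$ over the same circle. By Step 1, $\bar D$ has negligible integral.

The hypothesis gives $G(R,\rho)\ge-\epsilon-\bar D(R)$, and (6) gives $G(R,\kappa)=0$. Since $\partial_\rho^2G$ is bounded,

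$$|\partial_\rho G(R,\kappa)|\lesssim\sqrt{\epsilon+\bar D(R)}.$$

By (4), the $\rho$-derivative of $J_r(t_\lambda(a),t_\lambda(b))$ at $\kappa$ is $4/\sqrt{1-\kappa^2}$ times the density of $q$ at $\lambda p$. With $x=R^2/(1-R^2)$, this gives

$$\partial_\rho G(R,\kappa)=\alpha\sqrt{1+x}\ \Psi(x),\qquad\Psi(x)=\mathbb E\,e^{-x\lambda^2/2}-(1+x)^{-1/2}.$$

Thus $\Psi$ has negligible $L^1$ norm on a fixed compact interval of positive reals. It is analytic and bounded by 2 on $\operatorname{Re}x>0$. So it is Lipschitz on that interval, and hence uniformly negligible there. By the two-constants theorem, it is uniformly negligible on each fixed compact subset of $(0,\infty)$. Note that $\Psi$ would vanish if $\lambda$ were standard normal.

For $s,s'>0$, integrating the first identity of (4) along a ray gives Owen's formula [Ow56]:

$$1-J_r(\lambda s,\lambda s')=\frac{2s}\pi\int_0^{(s'-rs)/\sqrt{1-r^2}}\frac{e^{-\lambda^2(s^2+\xi^2)/2}}{s^2+\xi^2}\,d\xi\ +\ (\text{the same with }s\leftrightarrow s').$$

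Consider a configuration with $ab>0$, $\kappa a_0\le|a|,|b|\le0.85$ and $0\le r\le0.8$. Take $s=|a|/\sqrt{1-a^2}$ and $s'=|b|/\sqrt{1-b^2}$. The numbers $s^2+\xi^2$ and $s'^2+\xi^2$ then stay in a fixed compact subset of $(0,\infty)$. So replacing $\lambda$ by a standard normal changes the expectation negligibly. For a standard normal $\lambda$, the variables $\lambda a-y$ and $\lambda b-y'$ are standard normals with correlation $\rho$. Hence, uniformly over these configurations,

$$\mathbb E\,J_r(t_\lambda(a),t_\lambda(b))=\tfrac2\pi\arcsin\rho+\text{negligible}.\tag{12}$$

### Step 3. Large biases

Let $a_0\le|a|\le0.85$ and consider the configuration $(a,\kappa a,\kappa)$. With $s_0=t_\lambda(a)$ we have $t_\lambda(\kappa a)=rs_0$. By (4), the derivative of $J_r(s,rs_0)$ with respect to $m(s)$ is $m\big(r(s_0-s)/\sqrt{1-r^2}\big)$. This has the sign of $s_0-s$, and its absolute value is $\gtrsim|m(s_0)-m(s)|$. Therefore, for infinite arguments as well,

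$$J_r(s_0,rs_0)-J_r(s,rs_0)\gtrsim\big(m(s)-m(s_0)\big)^2.$$

Put $s=t(a)$ and take expectations. By (12), the first term on the left becomes $L(\kappa)$ up to a negligible error. By the hypothesis, the second becomes at least $L(\kappa)-\epsilon-D(-\kappa a)$. So

$$D(a)^2\lesssim D(-\kappa a)+\text{negligible}.$$

Starting from $[-a_0,a_0]$, a bounded number of applications of this inequality and Cauchy–Schwarz shows that $D$ has negligible integral over $[-0.85,0.85]$.

By Markov's inequality there is an $a$, at negligible distance from $\sqrt\kappa=0.830\ldots$, for which $D(a)+D(-a)$ is negligible. Apply (12) to the configuration $(a,a,a^2)$, which has $r=0$:

$$\mathbb E\,\mathrm{ex}'_t(a)\le\mathbb E\,m(t_\lambda(a))^2-L(a^2)+D(a)+D(-a)=\tfrac2\pi\arcsin(a^2)-L(a^2)+\text{negligible}.$$

The right side is negligible because $L(\kappa)=\frac2\pi\arcsin\kappa$. □
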